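# The Dimension Threshold for Clustering in Every Normed Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means and $k$-median problems have approximation schemes in constant dimension and are APX-hard in $\ell_p$-metrics of dimension $\Theta(\log n)$. We show that one volume invariant governs the transition in every norm. For a $d$-dimensional normed space $X$, let $\kappa(X)\in[\sqrt d,d]$ be $\sqrt d$ times its external volume ratio. For both objectives we prove the following.

1. For every $\varepsilon>0$ there is a randomized $(1+\varepsilon)$-approximation in time $2^{(C_\varepsilon\kappa(X))^d}\mathrm{poly}(n)$, with or without candidate centers.
2. For every $\eta>0$, a randomized reduction encodes 3-SAT on $\kappa(X)^{(1-\eta)d}$ clauses as clustering in $X$, with or without candidate centers. The gap $1+\varepsilon_0$ is independent of $X$ and $\eta$.
3. In the $\ell_\infty$-metric with candidate centers, the gap in (2) can be raised to $1+2/e-\varepsilon$ for $k$-median and $1+8/e-\varepsilon$ for $k$-means.

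Suppose that 3-SAT on $N$ clauses has no randomized $2^{N^{1-\Omega(1)}}$-time algorithm. Then randomized polynomial-time approximation schemes in the $\ell_p$-metric exist up to dimension $(\min\{p,2\}\pm o(1))\log\log n/\log\log\log n$, and no further. For discrete clustering in $\ell_\infty$, the hardness known for general metrics appears immediately above this threshold.

## 1 Introduction

Given a set of points, the $k$-median problem asks for $k$ centers minimizing the sum of the distances from the points to their closest centers. The $k$-means problem squares the distances. The points usually lie in a normed space, and the difficulty of both problems depends on its dimension $d$.

In constant dimension both problems have approximation schemes. Cohen-Addad, Feldmann and Saulpic [CFS21] achieve running time $2^{(1/\varepsilon)^{O(d^2)}}n\,\mathrm{polylog}\,n$. Later work extends the setting [DHP+26] and obtains the exponent $\tilde O(1/\varepsilon^{d-1})$ in each fixed Euclidean dimension [CKSS26].

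In dimension $\Theta(\log n)$, APX-hardness in $\ell_p$-metrics goes back to Trevisan [Tre00] and to Guruswami and Indyk [GI03]. Cohen-Addad and Karthik [CK19] obtained the first large factors there (see also [CKL22]). In the $\ell_\infty$-metric they matched the factors $1+2/e$ and $1+8/e$ known for general metrics [GK99]. They also emphasized how little is understood about which geometries make clustering easier.

These results do not say at which dimension hardness begins, whether it sets in gradually, or how it depends on the norm. We answer these questions.

**"Discrete" vs "Continuous".** In the *discrete* problem the centers come from a given set of candidates. In the *continuous* problem they may lie anywhere in the space. Our results for general norms cover both.

**Previous Approaches.** The reductions above encode the vertices of a hard instance by codewords. All points then lie in a region whose diameter is comparable to their separation. Such a region holds only $2^{O(d)}$ points, which forces $d=\Omega(\log n)$. These reductions also rely on the coordinates of $\ell_p$. For a general norm, Dvoretzky's theorem supplies an almost Euclidean subspace, but this gives hardness only in dimension $\mathrm{poly}(n)$.

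### 1.1 Our Results

Let $X$ be a $d$-dimensional normed space with unit ball $B$, and let $\mathcal E$ be the ellipsoid of least volume containing $B$. Define
$$\kappa(X)=\sqrt d\,\left(\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}B}\right)^{1/d}.$$
The second factor is the *external volume ratio*. John's theorem gives $\sqrt d\le\kappa(X)\le d$. Naor [Nao24] used the same quantity as a lower bound on the separation modulus of $X$.

Throughout, the norm is given by an evaluation oracle, in coordinates where $\mathcal E$ is the Euclidean unit ball. This change of basis depends only on $X$, and for $\ell_p$ it is a rescaling. We write $n$ for the input length.

#### 1.1.1 Results for Every Norm

**Theorem 1.1 (Approximation scheme).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. In every $d$-dimensional normed space $X$, discrete and continuous $k$-median and $k$-means have randomized $(1+\varepsilon)$-approximation algorithms with running time $2^{(C_\varepsilon\kappa(X))^d}\mathrm{poly}(n)$.*

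**Theorem 1.2 (Inapproximability).** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for every $\eta>0$ and for either objective. Given a $d$-dimensional normed space $X$ and a 3-CNF formula $\Phi$ with at most $\kappa(X)^{(1-\eta)d}$ clauses, a randomized algorithm outputs, in time $d^{O(d)}$, points and candidate centers in $X$ and numbers $k,\beta$. With probability $1-o(1)$ as $d\to\infty$:*

- ***Completeness:*** *If $\Phi$ is satisfiable, some $k$ candidate centers have cost at most $\beta$.*
- ***Soundness:*** *Otherwise, every set of $k$ points of $X$ has cost greater than $(1+\varepsilon_0)\beta$.*

We do not optimize $\varepsilon_0$, and the value given by our proof is very small.

#### 1.1.2 Stronger Inapproximability in the $\ell_\infty$-metric

**Theorem 1.3.** *Let $\varepsilon,\eta>0$. For the discrete problems in $\ell_\infty^d$ there is a reduction as in Theorem 1.2, from formulas with at most $d^{(1/2-\eta)d}$ clauses, with these guarantees:*

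- ***Completeness:*** *If $\Phi$ is satisfiable, some $k$ candidate centers have cost at most $\beta$.*
- ***Soundness:*** *Otherwise, every $k$ candidate centers have $k$-median cost greater than $(1+2/e-\varepsilon)\beta$ and $k$-means cost greater than $(1+8/e-\varepsilon)\beta$.*

#### 1.1.3 The Threshold

The three theorems are unconditional. The sharp lower bounds on running time use the following hypothesis.

**Hypothesis 1.4.** *For every $\eta>0$, 3-SAT on $N$ clauses has no bounded-error randomized algorithm with running time $2^{O(N^{1-\eta})}$.*

This follows from the randomized Exponential Time Hypothesis, but it tolerates running times such as $2^{N/\mathrm{polylog}\,N}$. We do not assume ETH itself, refutations of which have been claimed (see the discussion in [Bar26]).

A *family* $(X_d)$ has one norm in each dimension, evaluated by a single polynomial-time algorithm. It also suffices to have norms along a sequence of dimensions whose consecutive ratios tend to one. Put $\Lambda(n)=\log\log n/\log\log\log n$.

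**Corollary 1.5.** *Consider either objective, discrete or continuous, in a family $(X_d)$.*

1. *Approximation within $1+\varepsilon_0$ is NP-hard under randomized reductions in dimension $O(\log n/\log\log n)$.*

*Suppose also that $\kappa(X_d)=d^{\alpha+o(1)}$, and let $\eta>0$.*

2. *Instances with $d\le(1/\alpha-\eta)\Lambda(n)$ have a randomized polynomial-time approximation scheme.*
3. *Under Hypothesis 1.4, no $(1+\varepsilon_0)$-approximation runs in time $2^{d^{(\alpha-\eta)d}}\mathrm{poly}(n)$. None runs in polynomial time on all instances with $d\le(1/\alpha+\eta)\Lambda(n)$.*

*For the discrete problems in $\ell_\infty$, items 1 and 3 hold with the factors of Theorem 1.3.*

| Norm | $\kappa$ | Dependence of the running time on $d$ | Threshold dimension |
|---|---|---|---|
| $\ell_p$, $1\le p\le2$ | $\Theta(d^{1/p})$ | $2^{d^{(1/p\pm o(1))d}}$ | $p\,\Lambda(n)$ |
| $\ell_p$, $2\le p\le\infty$ | $\Theta(d^{1/2})$ | $2^{d^{(1/2\pm o(1))d}}$ | $2\Lambda(n)$ |
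| Nuclear norm on $\sqrt d\times\sqrt d$ matrices | $\Theta(d^{3/4})$ | $2^{d^{(3/4\pm o(1))d}}$ | $\frac43\Lambda(n)$ |

*Table 1: Examples. The lower bounds assume Hypothesis 1.4. The last row uses the volume estimate of [SR84].*

Thus $\ell_\infty$, which contains every finite metric, has the same threshold as Euclidean space, while the threshold for $\ell_1$ is half as large.

A recent preprint [Ope26] gives a $(1+2/e+\varepsilon)$-approximation for discrete $k$-median in all metrics. With that result and Hypothesis 1.4, the infimum of the polynomial-time ratios in $\ell_\infty$ is $1$ below the threshold and exactly $1+2/e$ above it.

### 1.2 Proof Overview

#### 1.2.1 Warm up

Suppose that points interact only at distance about $1$. Cutting space into random Euclidean balls of radius $O(\sqrt d/\varepsilon)$ destroys an $\varepsilon$ fraction of the interactions. Each ball holds $(C_\varepsilon\kappa)^d$ well-separated points, so exhaustive search gives the running time of Theorem 1.1. The real algorithm must also handle many scales and keep the number of centers at most $k$.

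#### 1.2.2 A PCP that Fills the Ball

For the lower bound we must fill such a ball with a hard instance whose constraints are all short. Sums of random vectors place a Hamming graph with almost $\kappa^d$ vertices in $X$, with short edges and few collisions.

We then route a PCP through this graph. Routing PCPs through a prescribed network is an established method [DM11, BMV24]. Here the difficulty is that deleting few edges shatters the network. We show that any constant fraction of the edges still connects an exponentially small fraction of the pairs in some very large subcube. Storing each clause at many random places lets us decode from that small fraction.

Parallel repetition would multiply the dimension and lose the threshold. We instead reduce the alphabet by a local composition that follows [MR10, DH13], with an analysis in the style of [FK00, IKW12].

#### 1.2.3 One Gadget for Every Norm

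In [CK19], an edge $\{u,v\}$ becomes the sum of two basis vectors. We use $g_u+g_v$, where the $g_v$ are independent uniform points of $B$. A rearrangement inequality shows that the Euclidean norm is the worst case for the estimate we need. A comparison of this kind for pairs of random points appears in [ABV98]. Log-concavity then handles arbitrary centers.

### 1.3 Organization of the Paper

Section 2 collects the tools we cite. Section 3 embeds Hamming graphs in normed spaces, and Section 4 builds the PCP. Sections 5, 6 and 7 prove Theorems 1.2, 1.3 and 1.1, respectively. Section 8 derives Corollary 1.5, and Section 9 lists open problems.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the norm of $X$, $B(x,r)$ for its closed balls, $|\cdot|$ for the Euclidean norm, and $\kappa=\kappa(X)$. Our choice of coordinates gives
$$|x|\le\|x\|\le\sqrt d\,|x|,\qquad \operatorname{vol}B=\kappa^{-d}\operatorname{vol}(\sqrt d\,\mathcal E)\le(5/\kappa)^d.\tag{1}$$
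The points form a multiset $\mathcal P$ and the candidates a set $\mathcal C$. The cost of a set $O$ of centers is $\mathrm{cost}(O)=\sum_{p\in\mathcal P}\mathrm{dist}(p,O)^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means.

Our reductions produce $d^{O(d)}$ weighted points. Scaling and rounding turn the weights into multiplicities, at a loss of $o(1)$ in the gap. We describe algorithms with real arithmetic, since the estimates leave room for rounding. Unless stated otherwise, $o(\cdot)$ refers to $d\to\infty$ with all named constants fixed, uniformly in $X$.

### 2.1 Convex Geometry

**Fact 2.1 ([DR50]).** *Choose $u_1,\dots,u_d\in B$ greedily, each as far as possible, in the Euclidean norm, from the span of its predecessors. Then $|\det(u_1,\dots,u_d)|\ge\sqrt{d!/d^d}$.*

Searching a grid of mesh $d^{-O(1)}$ therefore finds vectors of $B$ with $|\det|\ge4^{-d}$ in time $d^{O(d)}$. The same time suffices to estimate $\kappa$ and to sample from $B$ by rejection.

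**Fact 2.2 ([BLL74]).** *For measurable sets $A_j\subset\mathbb R^d$ of finite volume and reals $a_{ji}$, the integral $\int\prod_j\mathbf 1_{A_j}(\sum_ia_{ji}x_i)\,dx_1\cdots dx_s$ does not decrease when each $A_j$ is replaced by the centered Euclidean ball of the same volume.*

**Fact 2.3 ([CCG+98]).** *Every finite subset of $\mathbb R^d$ has an efficiently samplable random partition into parts of Euclidean diameter at most $\Delta$ that separates any $x,y$ with probability $O(\sqrt d\,|x-y|/\Delta)$.*

### 2.2 Error Correcting Codes and PCPs

**Theorem 2.4 (Standard; e.g., the algebraic geometry codes used in [CK19]).** *For every $\mu>0$ there is an alphabet $\Sigma=\{0,1\}^b$ and, for every $M$, a polynomial-time $\mathbb F_2$-linear map $\mathrm{Enc}:\{0,1\}^M\to\Sigma^{M'}$ such that distinct messages have encodings agreeing in at most $\mu M'$ positions.*

**Theorem 2.5 ([Din07], with the occurrence reduction in [Fei98]).** *There is a constant $\varepsilon_*>0$ and a polynomial-time map from 3-CNF formulas $\Phi$ with $N$ clauses to 3-CNF formulas $\Phi'$ with $N\,\mathrm{polylog}\,N$ clauses, in which each variable occurs at most five times. If $\Phi$ is satisfiable, so is $\Phi'$. Otherwise, every assignment violates at least an $\varepsilon_*$ fraction of the clauses of $\Phi'$.*

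**Theorem 2.6 (Assignment testers [BGH+06, DR06]).** *For every $\tau>0$ there is $\xi>0$ and a polynomial-time map from Boolean circuits to 3-CNF formulas on their input bits and auxiliary bits, with two properties. Every accepted input extends to a satisfying assignment. If an assignment violates less than a $\xi$ fraction of the clauses, its input part is within relative distance $\tau$ of an accepted input.*

A *label cover* instance is a bipartite multigraph with left side $U$, right side $V$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the left label to the right label. The *value* is the largest fraction of edges that a labeling satisfies.

A *test* picks a right vertex with probability proportional to its degree, and then two independent edges $e,e'$ at it. Call their left endpoints $u,u'$. Each is uniform if the instance is left-regular. For any two left labelings $A,A'$,
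$$\Pr[\pi_e(A(u))=\pi_{e'}(A'(u'))]\le\text{value}.\tag{2}$$
To see this, use $A$ on the left and label each right vertex by $\pi_{e'}(A'(u'))$ for a random edge $e'$ at it.

## 3 Embedding Hamming Graphs in Normed Spaces

Fix $\eta\in(0,1)$ and set
$$L=\lceil\log_2d\rceil,\qquad m=2\left\lfloor \frac d{2L^2}\right\rfloor,\qquad q=\left\lfloor\kappa^{(1-\eta/3)d/m}\right\rfloor.$$
Then $m\log m=o(d)$, $\log q=O(L^3)$, and
$$q^m\le\kappa^{(1-\eta/3)d},\qquad q^{(1-\eta/3)m}\ge2^{-m}\kappa^{(1-2\eta/3)d}.\tag{3}$$
We call the elements of $[q]^m$ *words*.

**Lemma 3.1.** *In time $d^{O(d)}$ one can sample a map $\psi:[q]^m\to X$ such that:*

1. *If $x,x'$ differ in $r$ coordinates, then $\|\psi(x)-\psi(x')\|\le2r/L$.*
2. *With probability $1-o(1)$, all but an $o(1)$ fraction of the words $x$ have at most $2^{o(d)}$ words $x'$ with $\|\psi(x)-\psi(x')\|\le10$.*

*Proof.* Take $u_1,\dots,u_d\in B$ with $|\det|\ge4^{-d}$. A *step* is the random vector $L^{-6}\sum_{l=1}^{L^5}a_lu_{j_l}$, where all $a_l\in[0,1]$ and $j_l\in[d]$ are independent and uniform. Its norm is at most $1/L$. Draw independent steps $v_{i,s}$ for $i\in[m]$ and $s\in[q]$, and set $\psi(x)=\sum_iv_{i,x_i}$. This gives item 1.

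Let $S_r$ be a sum of $r$ independent differences of two independent steps. For words that differ in $r$ coordinates, $\psi(x)-\psi(x')$ is distributed as $S_r$.

We first consider $r=m$. The $m$ positive steps select at least $dL^3/2$ directions $j_l$. They miss more than $d/L$ of the directions with probability at most $2^de^{-dL^2/2}\le\kappa^{-d}$.

Suppose that they miss at most $d/L$. Condition on everything except one coefficient for each selected direction. For each missed direction $j$, add an independent uniform point of the segment $[0,u_j/d]$. This changes the norm by at most $1$. The resulting vector is uniform on a parallelepiped of volume at least $L^{-6d}d^{-d/L}4^{-d}=L^{-O(d)}$. By (1) and (3), for large $d$,
$$\Pr[\|S_m\|\le2L]\le L^{O(d)}\kappa^{-d}\le q^{-m}.\tag{4}$$

Now let $r\le m$. Put $K=L\cdot B$ and $w(s)=\operatorname{vol}(K\cap(s+K))/\operatorname{vol}K$. Then $w\le1$, and $w$ vanishes when $\|s\|>2L$. If $\|s\|\le10$, the intersection contains $B(s/2,L-5)$, so $w(s)\ge(1-5/L)^d$.

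The Fourier transform $\hat w=|\hat{\mathbf 1}_K|^2/\operatorname{vol}K$ is a probability density. Let $\chi$ be the Fourier transform of the distribution of a step. Jensen's inequality and (4) give
$$\mathbb E\,w(S_r)=\int|\chi|^{2r}\hat w\le\left(\int|\chi|^{2m}\hat w\right)^{r/m}=\big(\mathbb E\,w(S_m)\big)^{r/m}\le q^{-r}.$$
So the expected number of words whose images lie within distance $10$ of $\psi(x)$ is at most
$$(1-5/L)^{-d}\sum_r\binom mr q^rq^{-r}=2^{o(d)}.$$
Item 2 follows from Markov's inequality. □

## 4 Label Cover in Normed Spaces

This section proves the theorem from which both hardness results follow.

**Theorem 4.1.** *Let $\delta,\eta\in(0,1)$. Given $X$ and a 3-CNF formula $\Phi$ with at most $\kappa^{(1-\eta)d}$ clauses, a randomized algorithm outputs, in time $d^{O(d)}$, a left-regular label cover instance and a map $\varphi:U\to X$. The alphabet sizes depend only on $\delta$. With probability $1-o(1)$:*

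- ***Completeness:*** *If $\Phi$ is satisfiable, the value is $1$.*
- ***Soundness:*** *Otherwise, the value is at most $\delta$.*
- ***Locality:*** *Left vertices with a common neighbor have images at distance $o(1)$.*
- ***Sparsity:*** *All but an $o(1)$ fraction of $u\in U$ have at most $2^{o(d)}$ vertices $u'\in U$ with $\|\varphi(u)-\varphi(u')\|\le10$.*

### 4.1 A Game on the Hamming Graph

A *subcube* is a set of words obtained by fixing some coordinates. A *face* is a subcube with exactly $t$ free coordinates, for a constant $t$.

Suppose that each word *stores* some variables of a 3-CNF formula $\Psi$. A label of a word is an assignment to the variables stored there. It is *valid* if it satisfies every clause whose variables are all stored there. A label of a face $S$ is an assignment to all variables stored in $S$ that is valid at every $x\in S$. In the *face game*, a pair $x\in S$ is satisfied if the label of $S$ restricts to that of $x$. A face may also be left unlabeled, in which case it satisfies nothing.

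**Lemma 4.2.** *For all $\gamma,\eta\in(0,1)$ there is a constant $t$ and a randomized $d^{O(d)}$-time algorithm that maps $\Phi$ as in Theorem 4.1 to a face game. With probability $1-o(1)$, each word stores at most $M=2^{o(d)}$ variables, and the value is $1$ if $\Phi$ is satisfiable and at most $\gamma$ otherwise.*

*Proof.* Let $\Phi'$ be given by Theorem 2.5. By (3), it has at most $q^{(1-\eta/3)m}$ clauses. Choose $t$ with $(1-\eta/3)^t\le\gamma^2/4$, and put $\rho=\gamma^{2m}/4$ and $D=\lceil\rho^{-3}\rceil$.

A *chart* consists of a sequence $J_1,\dots,J_m$ of $t$-subsets of $[m]$ whose union has size at least $(1-\eta/3)m$, and a subcube $A$ whose free coordinates are that union. The *walk* of the chart starts at a uniform $x_0\in A$ and obtains $x_i$ from $x_{i-1}$ by resampling the coordinates in $J_i$. Its endpoints are independent and uniform in $A$. A *bridge* from $x$ to $y$ is this walk conditioned on $x_0=x$ and $x_m=y$.

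For each chart take fresh disjoint copies of $\Phi'$ with $n_A$ clauses in total, where
$$d\,|A|(mq)^t\le n_A\le2d\,|A|(mq)^t.$$
Let $\Psi$ be the union of the copies over all charts. Two distinct clauses are *adjacent* if they share a variable, so each clause is adjacent to at most $12$ others. In each chart make the following independent choices.

- For each clause, pick $D$ uniform *homes* in $A$, and store its variables there.
- For each adjacent pair, pick $D$ uniform *relays* in $A$. From each home of either clause to each relay, sample $D$ bridges. Store the variables of both clauses at every word of these bridges.

**Storage.** Fix a chart and a word $x\in A$. Each word of each bridge is marginally uniform. So the expected number of adjacent pairs with a bridge through $x$ is at most $12n_AD^3(m+1)/|A|=2^{o(d)}$.

The adjacent pairs split into $23$ matchings, and these events are independent within each matching. By a Chernoff bound, the number is $2^{o(d)}$ except with probability $O(2^{-d^2})$. The same holds for the number of homes at $x$. Each word lies in at most $m^{tm}=2^{o(d)}$ charts, so a union bound gives the claim about $M$.

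**Completeness.** Use a satisfying assignment of $\Psi$ everywhere.

**Soundness.** Let $\Phi$ be unsatisfiable, and suppose that a labeling has value greater than $\gamma$. Call two words of a common face, possibly equal, a *good pair* if their labels are valid and agree on their common variables. By Cauchy–Schwarz, two independent words of a random face form a good pair with probability at least $\gamma^2$.

Consider a walk from a uniform word that resamples $m$ independent uniform $t$-subsets. Its transition matrix, restricted to good pairs, is symmetric and has average row sum at least $\gamma^2$. Since $m$ is even, Jensen's inequality applied to its eigenvalues shows that all $m$ steps are good with probability at least $\gamma^{2m}$. (This is a case of the inequality of [BR65].)

The walk leaves more than $\eta m/3$ coordinates untouched with probability at most $2^m(1-\eta/3)^{tm}\le\gamma^{2m}/2$. Hence, in some chart, the walk uses only good pairs with probability at least $2\rho$. We use the following claim.

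**Claim 4.3.** *With probability $1-o(1)$ over the construction, the following holds for every chart and every set $G$ of pairs of its words lying in common faces. Suppose that the walk uses only pairs of $G$ with probability at least $2\rho$. Then more than $(1-\varepsilon_*)n_A$ clauses $c$ can be given homes $x_c$ so that, whenever two of them $c,c'$ are adjacent, some relay of this pair is reached from both $x_c$ and $x_{c'}$ by sampled bridges using only pairs of $G$.*

Apply the claim to the good pairs. Its proof selects each $x_c$ as the start of a walk in $G$, so the label of $x_c$ is valid and satisfies $c$. The bridges show that the labels of $x_c$ and $x_{c'}$ agree on the variables shared by $c$ and $c'$. All the selected clauses can therefore be satisfied together, which contradicts Theorem 2.5. □

*Proof of Claim 4.3.* Fix the chart and $G$. Write $x\to y$ if a random bridge from $x$ to $y$ uses only pairs of $G$ with probability at least $\rho$. At least a $\rho$ fraction of $A^2$ has this property.

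We use dependent random choice [FS11]. Put $\zeta=\varepsilon_*/25$. Call $(x,x')$ *poor* if less than a $\zeta\rho^2/2$ fraction of $y\in A$ satisfy both $x\to y$ and $x'\to y$. For a uniform $y$, let $T=\{x:x\to y\}$. Then
$$\mathbb E\big[|T|^2-\zeta^{-1}\cdot\#\{\text{poor pairs in }T^2\}\big]\ge\rho^2|A|^2/2.$$
Fix a set $T$ attaining this bound. It has density at least $\rho/2$, and at most a $\zeta$ fraction of $T^2$ is poor. It depends only on the chart and $G$.

Let $x_c$ be the first home of $c$ in $T$, if there is one. Call an adjacent pair *joined* if $x_c$ and $x_{c'}$ exist and have the required bridges. Given that they exist, they are independent and uniform in $T$. So a pair fails to be joined with probability at most
$$2(1-\rho/2)^D+\zeta+(1-\zeta\rho^2/2)^D+2(1-\rho)^D=\zeta+o(1).$$
Select $c$ if $x_c$ exists and all pairs containing $c$ are joined. The expected number of unselected clauses is at most $\varepsilon_*n_A/2$.

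This number is a function of at most $7n_A$ independent blocks of randomness, one for each clause and one for each adjacent pair. Each block changes it by at most $13$. By McDiarmid's inequality, it reaches $\varepsilon_*n_A$ with probability $e^{-\Omega(n_A)}$. There are at most $2^{|A|(mq)^t}\le2^{n_A/d}$ choices of $G$, and $d^{O(d)}$ charts. A union bound finishes the proof. □

### 4.2 Local Alphabet Reduction

*Proof of Theorem 4.1.* Set
$$\theta=(\delta/10)^2,\qquad s=\lceil8/\delta^2\rceil,\qquad\gamma=\mu=\theta^2\delta^2/32.$$
Take the game of Lemma 4.2 and the code of Theorem 2.4, and pad word labels to $M$ bits.

An *index* of a face $S$ is a pair $(x,i)\in S\times[M']$, regarded as a $\Sigma$-valued variable. The *encoding* of a face label $a$ gives it the value $\mathrm{Enc}(a|_x)_i$. A circuit of size $2^{o(d)}$ recognizes these encodings. Apply Theorem 2.6 to it with $\tau=\theta^2/b$.

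Treat each auxiliary bit as the first bit of a further $\Sigma$-valued variable. Each clause then becomes a *constraint* on a triple of variables, which accepts $7/8$ of all triples of symbols. By repeating constraints almost evenly, we give all faces the same number of them. For some $\xi>0$ depending only on $\delta$, we have:

> $(*)$ An assignment violating less than a $\xi$ fraction of the constraints of $S$ agrees with the encoding of a face label on all but a $\theta^2$ fraction of the indices.

A *row* of $S$ is an index together with a constraint. It has four *slots*, holding the index and the three variables of the constraint. Let $r$ be an even constant, large enough in terms of $\delta$. The instance is as follows.

- A **left vertex** consists of a word $x$, a position $i\in[M']$, and $s$ *branches*. A branch is a face $S\ni x$ with a sequence of $r^3$ rows of $S$, the first of which has index $(x,i)$.
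- A **left label** puts a symbol in every slot so that each row's constraint accepts. The index slots of the $s$ first rows must hold the same symbol, called the *claimed symbol*.
- An **edge** chooses a branch and an ordered $r$-tuple of distinct row positions that includes the first. It takes the index slot of the first row and any one slot of each other chosen row. Its **right vertex** is $S$ together with the $r$ variables in these slots. Its projection reads the symbols in these slots.

The instance is left-regular, and its alphabet sizes depend only on $\delta$. Let $\varphi$ send a left vertex to $\psi(x)$. Every word has the same number $2^{o(d)}$ of left vertices, and left vertices with a common neighbor have words in a common face. So Lemma 3.1 gives locality and sparsity.

**Completeness.** Extend the encodings of the honest face labels to assignments that satisfy all constraints, and answer according to them.

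**Soundness.** Suppose that a labeling satisfies more than a $\delta$ fraction of the edges. Sample a uniform left vertex and an independent uniform edge in each branch.

**Claim 4.4.** *To each branch, with face $S$, one can attach a random list of at most $1/\theta$ labels of $S$, such that:*

1. *Given $S$, the list has a distribution depending only on $S$, and is independent of $(x,i)$ and of the other branches.*
2. *With probability at least $1-\delta/2$, either the edge is unsatisfied or the claimed symbol equals $\mathrm{Enc}(a|_x)_i$ for some $a$ in the list.*

We first complete the proof using the claim. Let $Z$ count the branches whose lists explain the claimed symbol as in item 2. Then $\mathbb EZ\ge\delta s/2$, so
$$\mathbb E[Z(Z-1)]/s^2\ge\delta^2/4-1/s\ge\delta^2/8.$$
Thus, with probability at least $\delta^2/8$, the lists of two fixed distinct branches contain labels $a,a'$ with $\mathrm{Enc}(a|_x)_i=\mathrm{Enc}(a'|_x)_i$.

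This happens with $a|_x\ne a'|_x$ with probability at most $\mu/\theta^2$, because $i$ is independent of the lists. It happens with $a|_x=a'|_x$ with probability at most $\gamma/\theta^2$. For this, apply (2) to the face game, with two independent labelings that give each face a random member of a random list. The sum of the two bounds is $\delta^2/16$, a contradiction. □

*Proof of Claim 4.4.* Condition on $S$. The rows of the branch are then independent and uniform. Let $\nu$ be the distribution of the variable in a uniform slot of a uniform row.

For a tuple $\omega$ of $r$ variables, define its answer $Y\in\Sigma^r$ by permuting $\omega$ uniformly, reading the right label, and undoing the permutation. In the *ideal experiment*, $\omega_1,\dots,\omega_r$ are independent samples from $\nu$. The pairs $(\omega_l,Y_l)$ are then exchangeable.

**Choosing a prefix.** For $0\le h<r/2$ and a given $\omega_{\le h}$, let $p(y)$ be the conditional probability that $Y_{\le h}=y$. Define $p(y\mid v)$ by conditioning also on $\omega_{h+1}=v$. Let $p(y,\sigma\mid v)$ be the corresponding probability that $Y_{\le h}=y$ and $Y_{h+1}=\sigma$.

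Consider the centered conditional expectations of $\mathbf 1[Y_{\le h}=y]$ given $\omega_l$, for $l>h$. They are orthogonal projections onto mutually orthogonal subspaces, and they have equal norms. Bessel's inequality therefore gives
$$\mathbb E\sum_y\big(p(y\mid v)-p(y)\big)^2\le\frac1{r-h}\le\frac2r.\tag{5}$$
Put $c_h=\mathbb E\sum_yp(y)^2$. By (5),
$$0\le e_h:=\mathbb E\sum_y\Big(p(y\mid v)^2-\sum_\sigma p(y,\sigma\mid v)^2\Big)\le c_h-c_{h+1}+\frac2r.$$
Summing over $h$ shows that $e_h\le4/r$ for some $h<r/2$. Fix this $h$.

Call $y$ *heavy* if $p(y)\ge\theta$, and *light* otherwise. Let $g_y(v)$ be a symbol $\sigma$ maximizing $p(y,\sigma\mid v)$, and put $\Delta_y(v)=p(y\mid v)-p(y,g_y(v)\mid v)$. Then $e_h\ge\mathbb E\sum_y\Delta_y(v)^2$. There are at most $1/\theta$ heavy values. By Cauchy–Schwarz and exchangeability, for each $l>h$,
$$\Pr\big[Y_{\le h}\text{ is heavy and }Y_l\ne g_{Y_{\le h}}(\omega_l)\big]\le\frac2{\sqrt{r\theta}}.\tag{6}$$
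Call $y$ *sound* if the assignment $g_y$ violates less than a $\xi$ fraction of the constraints. The list contains the face label given by $(*)$ for each heavy sound $y$.

**The actual edge.** We may sample the edge by putting the first row in position $h+1$, filling the other positions at random, and then permuting. The variables $\omega_l$ are independent. All have distribution $\nu$ except $\omega_{h+1}=(x,i)$, whose distribution is at most $4\nu$. So probabilities of events about $(\omega,Y)$ are at most four times their ideal values. The list depends only on $S$ and $\omega_{\le h}$, which proves item 1.

For item 2, we bound four ways in which a satisfied edge can fail to be explained.

*(a) $Y_{\le h}$ is light.* Condition on the left vertex and the first $h+1$ chosen slots, and complete the edge twice independently. If both completions are satisfied, they have the same $Y_{\le h}$. Except with probability $O(1/r)$, they use disjoint new row positions, so their new variables are independent. By Cauchy–Schwarz and (5), the square of the probability of (a) is at most
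$$4\,\mathbb E\sum_{y\text{ light}}p(y\mid v)^2+O(1/r)\le4\theta+O(1/r).$$

*(b) $Y_{\le h}$ is heavy but not sound.* Fix $\omega_{\le h}$ and a heavy unsound $y$. Except with probability $e^{-\Omega(\xi r)}$, the assignment $g_y$ violates a $\xi/2$ fraction of the constraints in positions $l>h+1$. In each such row the left label differs from $g_y$ in some slot. The slots are chosen independently of the left vertex. So, except with probability $e^{-\Omega(\xi r)}$, the projected left label differs from $g_y$ in a $\xi/10$ fraction of these positions.

Take a union bound over the heavy $y$. On a satisfied edge the projected left label is $Y$. By (6) and Markov's inequality, the probability of (b) tends to $0$ as $r\to\infty$.

*(c) $Y_{\le h}$ is heavy and $Y_{h+1}\ne g_{Y_{\le h}}(x,i)$.* By (6), this has probability at most $8/\sqrt{r\theta}$.

*(d) For some heavy sound $y$, the assignment $g_y$ differs at $(x,i)$ from the encoding of its face label.* By $(*)$, this has probability at most $\theta^2/\theta=\theta$.

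On a satisfied edge, $Y_{h+1}$ is the claimed symbol, so it is explained outside these four events. Their total probability is at most $2\sqrt\theta+\theta$ plus a term that tends to $0$ with $r$. This is at most $\delta/2$ for large $r$. □

## 5 Inapproximability of $k$-means and $k$-median in Every Norm

As in [CK19], we pass through vertex coverage.

**Lemma 5.1.** *There is an absolute constant $\varepsilon_1>0$ such that, for every constant $b\in\mathbb N$, the reduction of Theorem 4.1 yields a weighted graph $H$, an integer $k$ and a map $\varphi:V(H)\to X$ with the following properties.*

1. *The total edge weight $W$ is at most $1$, and each edge has weight at most $2/(bk)$.*
2. *If $\Phi$ is satisfiable, some $k$ vertices cover all edges. Otherwise, any $k$ vertices leave weight at least $\varepsilon_1$ uncovered.*
3. *Adjacent vertices have images at distance $o(1)$. All edges outside a set of weight $o(1)$ have an endpoint whose image is within distance $10$ of the images of at most $2^{o(d)}$ vertices.*

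*Proof.* Take $\delta=1/2$ and let $a=|\Sigma_U|$. Create two *clouds* $(u,1),(u,2)$ for each $u\in U$, each with one vertex per label. Let $V_0$ be the set of these vertices.

Sample a test with left endpoints $u,u'$, and then a uniform pair among the $2a$ vertices of $(u,1)$ and $(u',2)$. Keep the pair if it lies in one cloud or if its two labels have different projections in the test. The weight of a pair is the probability that it is sampled and kept. Each vertex has weighted degree at most $2/|V_0|$.

Let $k_0=|V_0|-2|U|$. A satisfying labeling gives an independent set of size $2|U|$, and hence a vertex cover of size $k_0$.

Now suppose that the value is at most $1/2$. Consider any set $I$ of $2|U|$ vertices, and let $\lambda$ be the fraction of clouds that it misses. At least a $\lambda/a$ fraction of the clouds contain two vertices of $I$. By (2), a test finds conflicting vertices of $I$ with probability at least $1/2-2\lambda$. Since $\max\{\lambda/a,1/2-2\lambda\}\ge1/(6a)$, the set $I$ spans weight at least $\varepsilon_1:=1/(12a^3)$.

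To obtain $H$, replace each vertex by $b$ copies, and each edge by $b^2$ edges that share its weight equally. Put $k=bk_0$. If a solution omits a fraction $x_v$ of the copies of $v$, it leaves weight $\sum w_{uv}x_ux_v$ uncovered. This function is monotone, and it is concave when one coordinate increases and another decreases at the same rate. Its minimum subject to $\sum x_v\ge2|U|$ is therefore attained at a $0/1$ vector, as in pipage rounding [AS04]. This proves item 2.

Map every vertex arising from $u$ to $\varphi(u)$. Items 1 and 3 follow from the degree bound and Theorem 4.1. □

Draw independent uniform points $g_v\in B$. The candidate centers and the weighted points are
$$x_v=\varphi(v)+g_v,\qquad y_{\{u,v\}}=\tfrac12(\varphi(u)+\varphi(v))+g_u+g_v.$$
For every edge,
$$\|y_{\{u,v\}}-(x_u+g_v)\|=o(1).\tag{7}$$

Given $\tau\in(0,0.1)$ and $T\in\mathbb N$, call a point $c\in X$ *tame* if both of the following hold.

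- At most $T$ edges $e$ satisfy $\|y_e-c\|\le1-\tau$.
- For some vertex $u(c)$, at most $T$ edges $e$ not containing $u(c)$ satisfy $\|y_e-c\|\le1.1$.

**Lemma 5.2.** *For every $\tau$ there is a $T$, independent of $b$ and $X$, with the following property. Suppose that at most $2^{o(d)}$ vertices have images within distance $10$ of $\varphi(v_0)$. Then, with probability $1-o(1)$, every point of $B(\varphi(v_0),4)$ is tame.*

*Proof.* Only the $2^{o(d)}$ vertices in the hypothesis are relevant. For a uniform $g\in B$, let $f(s)=\Pr[\|g+s\|\le1.2]$. This function is even. It is also log-concave, being a normalized convolution of indicators of convex bodies. Hence, for all $c$,
$$f(x_u-c)\,f(x_{u'}-c)\le f\big(\tfrac12(x_u-x_{u'})\big)^2.\tag{8}$$

For $u\ne u'$, Fact 2.2 gives
$$\mathbb E\,f\big(\tfrac12(x_u-x_{u'})\big)\le\Pr\big[\,|h_1+\tfrac12h_2-\tfrac12h_3|\le1.2\,\big],$$
where the $h_i$ are independent and uniform in the Euclidean unit ball. Except with probability $2^{-\Omega(d)}$, their squared lengths exceed $0.99$ and their inner products have absolute value below $0.01$. The squared length of the sum then exceeds $1.46>1.2^2$.

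By Markov's inequality and a union bound, there is an absolute $c_0>0$ such that, with probability $1-o(1)$, all relevant $u\ne u'$ satisfy
$$f\big(\tfrac12(x_u-x_{u'})\big)\le2^{-c_0d}.\tag{9}$$

Let $j$ be a large constant and $T=12j^2$. In a collection of edges, an endpoint is *private* if it belongs to only one of them. We need two simple facts about graphs.

(i) A graph with more than $2j^2$ edges has $j$ edges with private endpoints, because it contains a star or a matching of that size.

(ii) Suppose that more than $T$ edges remain after deleting any one vertex. Then there are $2j$ edges $\{u_l,v_l\},\{u'_l,v'_l\}$, for $l\in[j]$, with all $v_l,v'_l$ private and $u_l\ne u'_l$. Indeed, if all degrees are below $3j$, take a matching of size $2j$. Otherwise let $u$ have degree at least $3j$, apply (i) after deleting $u$, and add $j$ edges from $u$ to unused vertices.

Fix a $\tau/4$-net of $B(\varphi(v_0),4)$ with at most $(33/\tau)^d$ points. Suppose that some point of this ball violates the first condition of tameness. By (7), there are a net point $c$ and edges $\{u_l,v_l\}$ as in (i) with $\|x_{u_l}+g_{v_l}-c\|\le1-\tau/2$ for all $l$. Fix $c$ and the edges, and condition on everything except the private vectors $g_{v_l}$. A volume comparison bounds the probability by $(1-\tau/2)^{dj}$.

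If some point violates the second condition, we similarly obtain a net point and $2j$ edges as in (ii), with all these distances at most $1.2$. Condition again on everything except the private vectors. If the pairs $u_l,u'_l$ satisfy (9), then (8) bounds the probability by $2^{-2c_0dj}$.

There are $2^{o(d)}$ choices of edges. The total failure probability is at most
$$o(1)+(33/\tau)^d\,2^{o(d)}\big((1-\tau/2)^{dj}+2^{-2c_0dj}\big),$$
which is $o(1)$ when $j$ is large in terms of $\tau$. □

*Proof of Theorem 1.2.* Take $\tau=\varepsilon_1/100$, the corresponding $T$, and $b=\lceil500T/\varepsilon_1\rceil$.

**Completeness.** Open $x_u$ for each $u$ in a vertex cover. By (7), the cost is at most $\beta=W+o(1)$.

**Soundness.** By Lemma 5.1, Lemma 5.2 and Markov's inequality, the following holds with probability $1-o(1)$. For all edges $e$ outside a set of weight $o(1)$, every point within distance $1.1$ of $y_e$ is tame. Discard the exceptional edges.

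Consider any $k$ centers in $X$. For each tame center, also discard the at most $2T$ edges counted in the definition of tameness. These have total weight at most $4T/b$. Every remaining edge is served at distance at least $1-\tau$. If it contains no vertex $u(c)$ of a tame center $c$, it is served at distance at least $1.1$.

There are at most $k$ vertices $u(c)$, so they leave weight at least $\varepsilon_1$ uncovered. For $z\in\{1,2\}$, the cost is therefore at least
$$W-2\tau+0.1\,\varepsilon_1-1.21\,(4T/b+o(1))\ge W+0.07\,\varepsilon_1-o(1).$$
Since $W\le1$, we may take $\varepsilon_0=\varepsilon_1/20$. □

## 6 Stronger Inapproximability in the $\ell_\infty$-metric

We combine Theorem 4.1 with Feige's partition systems [Fei98] and a randomized form of the $\ell_\infty$ gadget of [CK19].

*Proof of Theorem 1.3.* Let $d_2=\lceil\eta d/4\rceil$ and $d_1=d-d_2$. For large $d$ we have $d^{(1/2-\eta)d}\le\kappa(\ell_\infty^{d_1})^{(1-\eta/2)d_1}$, so Theorem 4.1 applies in $\ell_\infty^{d_1}$. We choose a large constant $h$, then a large constant $T$, and then a small $\delta$.

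Form a coverage instance with one set for each $(u,a)\in U\times\Sigma_U$, and let $k=|U|$. A random element consists of:

- a right vertex, chosen with probability proportional to its degree;
- $h$ independent edges $e_1,\dots,e_h$ at it, with left endpoints $u_1,\dots,u_h$;
- a uniform function $F:\Sigma_V\to[h]$.

The weight of an element is its probability. It belongs to $(u_j,a)$ whenever $F(\pi_{e_j}(a))=j$. Thus it lies in at most $f=h|\Sigma_U|$ sets.

**Completeness.** A satisfying labeling projects to one symbol $\sigma$ along all $h$ edges. The set chosen at $u_{F(\sigma)}$ covers the element.

**Soundness.** A choice of $k$ sets gives lists $A_u\subseteq\Sigma_U$ of average size $1$. Some $A_{u_j}$ has size greater than $T$ with probability at most $h/T$. Apply (2) to independent random choices from the lists. It shows that the projected lists $\pi_{e_j}(A_{u_j})$ are pairwise disjoint except with probability $h/T+h^2T^2\delta$.

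When they are disjoint, the element is uncovered with probability at least $(1-1/h)^{\sum_j|A_{u_j}|}$ over $F$. By convexity, the uncovered weight is at least
$$(1-1/h)^h-h/T-h^2T^2\delta\ge1/e-\varepsilon/10.$$

**Embedding.** In the first $d_1$ coordinates, place the set $(u,a)$ at $\varphi(u)$ and an element at $\varphi(u_1)$. For each of the other $d_2$ coordinates, mark every set independently with probability $1/2$. A set gets the entry $2$ if it is marked and $0$ otherwise. An element gets $1$ if some set containing it is marked and $-1$ otherwise. The sets are the candidates and the elements are the points.

An element is at distance exactly $1$ from each set containing it, and at least $1$ from every set. It is at distance at least $3$ from a given set not containing it, except with probability $(1-2^{-f-1})^{d_2}=2^{-\Omega(d)}$.

By sparsity, all but $o(1)$ of the weight consists of elements with only $2^{o(d)}$ sets within distance $3$ in the first $d_1$ coordinates. So, with probability $1-o(1)$, all but $o(1)$ of the weight is at distance at least $3$ from every set not containing it.

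The cost is therefore $1$ in the completeness case, and at least $1+(3^z-1)(1/e-\varepsilon/10)-o(1)$ in the soundness case. □

## 7 An Approximation Scheme in Every Norm

This section proves Theorem 1.1. Fix $\delta\le10^{-3}$. We obtain ratio $1+O(\delta)$.

The continuous problem reduces to the discrete one by a standard discretization (compare [Mat00]). Let $\Delta_0$ and $\Delta_1$ be the least positive and the greatest distance in $\mathcal P$. As candidates, take a $\delta r$-net of $B(p,r)$ for each $p\in\mathcal P$ and each power of two $r\in[\delta\Delta_0/n,2n\Delta_1]$. Each useful optimal center $c$ has a candidate within distance $2\delta\max\{\mathrm{dist}(c,\mathcal P),\Delta_0/n\}$. A nonzero optimum is at least $(\Delta_0/2)^z$, so we lose a factor $1+O(\delta)$. The additional factor $(d/\delta)^{O(d)}$ in the running time is within our bound.

We may thus assume that $\mathcal C$ is finite. We may also assume $\mathrm{OPT}>0$, since the other case is trivial.

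### 7.1 A Local Scale

Let $f_0=\delta\Delta^z/k$, where $\Delta$ is the least positive distance between a point and a candidate. Let $O$ minimize $\mathrm{cost}(O)+f_0|O|$ subject to $|O|\le k$. Then $\mathrm{cost}(O)\le(1+\delta)\mathrm{OPT}$. The algorithm tries all single centers, so assume $|O|\ge2$.

Let $f^*\ge f_0$ be the least increase in cost caused by deleting one center of $O$. No swap improves $O$, and a deletion can only increase the gain from a later insertion. Hence no insertion into $O$ gains more than $f^*$. By trying polynomially many powers of two, we may assume that we know an $f>0$ such that:

> Every deletion from $O$ costs at least $f$, and every insertion gains at most $2f$.

Following the radius of Mettu and Plaxton [MP03], define $\rho(x)$ and $R(x)$ by
$$\sum_{p\in\mathcal P}\big(\rho(x)-\|p-x\|\big)_+^z=f,\qquad R(x)=\min_{c\in\mathcal C}\big(\|x-c\|+\rho(c)\big).$$
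Both functions are positive and $1$-Lipschitz, and they agree on $\mathcal C$.

**Lemma 7.1.** *In polynomial time one can compute $\mathcal C'\subseteq\mathcal C$ such that:*

1. *For $A\ge1$ and $r>0$, a Euclidean ball of radius $A\sqrt d\,r$ contains at most $(8A\kappa/\delta^2)^d$ candidates $c\in\mathcal C'$ with $R(c)\in[r,Ar]$.*
2. *Some $O'\subseteq\mathcal C'$ with $|O'|\le k$ has cost $(1+O(\delta))\mathrm{OPT}$. It satisfies $\mathrm{dist}(x,O')\le5R(x)$ for all $x$, and $\|o-o'\|\ge\delta R(o)/2$ for all distinct $o,o'\in O'$.*

*Proof.* At least $f/\rho(c)^z$ points lie within distance $\rho(c)$ of a candidate $c$. If $\mathrm{dist}(c,O)>4\rho(c)$, inserting $c$ would save more than $2\rho(c)^z$ on each of them, which is impossible. It follows that $\mathrm{dist}(x,O)\le4R(x)$ for all $x$.

A *relative $\lambda$-net* of a finite set is a maximal subset in which distinct points $x,x'$ are more than $\lambda\min\{R(x),R(x')\}$ apart. By the Lipschitz property, they are then more than $\lambda R(x)/(1+\lambda)$ apart.

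Let $O_1$ be a relative $\delta$-net of $O$. Take $o\in O\setminus O_1$, let $K_o$ be the cost of its cluster, and move that cluster to a center of $O_1$ within distance $\delta\rho(o)$. At most $4f/\rho(o)^z$ points lie within distance $\rho(o)/2$ of $o$, and each pays at most $2\delta\rho(o)^z$ more. The distances of the other points grow by a factor of at most $1+2\delta$.

So the increase $I_o$ satisfies $f\le I_o\le8\delta f+5\delta K_o$, which gives $I_o\le6\delta K_o$. Hence $\mathrm{cost}(O_1)\le(1+6\delta)\mathrm{cost}(O)$.

Next take a relative $\delta^2$-net of $\mathcal C$. For each net point $w$, let $c(w)$ be the candidate in $B(w,\delta^2R(w))$ that serves the points in $B(w,\delta R(w)/4)$ at least total cost. Let $\mathcal C'$ be the set of all $c(w)$.

The net points corresponding to the candidates in item 1 are more than $\delta^2r/2$ apart. The norm balls of radius $\delta^2r/4$ around them are disjoint and lie in a Euclidean ball of radius $2A\sqrt d\,r$. Item 1 follows from (1).

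Form $O'$ by replacing each $o\in O_1$ with $c(w)$, where $w$ is a net point with $\|o-w\|\le\delta^2\min\{R(o),R(w)\}$. By the separation of $O_1$, all points in $B(w,\delta R(w)/4)$ were served by $o$. Their total cost does not increase. The other points served by $o$ were at distance at least $\delta R(w)/5$ from it, so their distances grow by a factor of at most $1+10\delta$.

Each center moves by at most $3\delta^2R(o)$. The two distance bounds in item 2 therefore follow from those for $O$ and $O_1$. □

### 7.2 Anchors and Cells

Process $Z=\mathcal P\cup\mathcal C$ in increasing order of $R$. Make $y$ an *anchor* if every earlier anchor is at distance greater than $20R(y)$. Then every $x\in Z$ is within distance $20R(x)$ of an anchor $y$ with $R(y)\le R(x)$. The balls $B(y,6R(y))$ around the anchors are disjoint.

Every $x\in Z\cap B(y,6R(y))$ satisfies $R(y)/2\le R(x)\le7R(y)$. Indeed, if the lower bound failed, the anchor of $x$ would precede $y$ and lie within distance $16R(y)$ of it.

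Call $S\subseteq\mathcal C'$ *safe* if it meets $B(y,5R(y))$ for every anchor $y$. The set $O'$ is safe. Every safe $S$ satisfies
$$\mathrm{dist}(p,S)\le b(p):=\min_{c\in\mathcal C}\big(\|p-c\|+25R(c)\big).\tag{10}$$

To avoid splitting tight clusters, we use min-wise hashing [Bro97]. Order $\mathcal P$ uniformly at random. For $x\in Z$, let $h(x)$ be the first point of $\mathcal P$ in $B(x,\delta R(x)/20)$, or $x$ itself if there is none. Put $\bar x=y$ if $h(x)\in B(y,6R(y))$ for an anchor $y$, and $\bar x=h(x)$ otherwise. Then
$$R(x)/8\le R(\bar x)\le3R(x),\qquad\|\bar x-x\|\le13R(x).\tag{11}$$

Let $A=2000/\delta$. Call $x,x'$ *related* if $R(x)$ and $R(x')$ differ by a factor of at most $A$, and $\|x-x'\|\le A\min\{R(x),R(x')\}$.

Independently of the order, group $Z$ by randomly shifted intervals of length $\lambda=2\delta^{-3}\ln A$ in $\ln R$. Partition each group, with $R\in[r,e^\lambda r]$, using Fact 2.3 with diameter $O(\delta^{-3}Ae^\lambda\sqrt d\,r)$. Related points are then separated with probability at most $\delta^3$.

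The *cell* of $x\in Z$ is the part containing $\bar x$. By (11) and Lemma 7.1, each cell has at most $(C_\delta\kappa)^d$ candidates of $\mathcal C'$. All candidates $c\in B(y,5R(y))$ have $\bar c=y$, so they share a cell.

### 7.3 The Algorithm

*Proof of Theorem 1.1.* For $S\subseteq\mathcal C'$, let $S_p$ be its members in the cell of $p$, and define
$$\mathrm{cost}^*(S)=\sum_{p\in\mathcal P}\min\{b(p),\mathrm{dist}(p,S_p)\}^z.$$
By (10), $\mathrm{cost}(S)\le\mathrm{cost}^*(S)$ for safe $S$.

Both $\mathrm{cost}^*$ and safety decompose over the cells. We enumerate the subsets of each cell, and distribute the budget $k$ among the cells by dynamic programming. This minimizes $\mathrm{cost}^*$ over safe sets of size at most $k$, in time $2^{(C_\delta\kappa)^d}\mathrm{poly}(n)$. We return the cheapest solution found over all guesses of $f$.

It remains to bound $\mathbb E\,\mathrm{cost}^*(O')$. Let $p$ have nearest center $o\in O'$, at distance $D$. Put $r=R(o)$ and $u=\delta r/20$. We always have $b(p)\le D+25r$.

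If $D\ge r/\delta$, then $b(p)\le(1+25\delta)D$, which suffices.

Otherwise $r/6\le R(p)\le2r/\delta$, where the lower bound uses $D\le5R(p)$. By (11), $\bar p$ and $\bar o$ are related. Given the order, $p$ and $o$ therefore lie in different cells with probability at most $\delta^3$, and never if $h(p)=h(o)$.

If $u/3\le D<r/\delta$, then $b(p)=O(D/\delta)$. The expected additional cost of $p$ is $O(\delta)D^z$.

Finally, consider the $n_1$ points at distance less than $u/3$ from $o$, and let $n_2$ be the number of other points in $B(o,2u)$. By the separation of $O'$, all $n_1+n_2$ points are served by $o$. The balls defining $h(o)$ and $h(p)$, for $p$ among the $n_1$ points, contain all $n_1$ points and lie inside $B(o,2u)$. So these hashes coincide whenever the first point of $B(o,2u)$ is one of the $n_1$.

Hence the expected number of these points with $h(p)\ne h(o)$ is at most $n_1n_2/(n_1+n_2)\le n_2$. Their expected additional cost is at most $\delta^3n_2(26r)^z$. The $n_2$ points already pay at least $n_2(\delta r/60)^z$, so this is an $O(\delta)$ fraction of the cost of the cluster.

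Altogether, $\mathbb E\,\mathrm{cost}^*(O')\le(1+O(\delta))\mathrm{OPT}$. Markov's inequality, applied to the excess of the output over $\mathrm{OPT}$, gives ratio $1+O(\delta)$ with probability at least $2/3$. □

## 8 The Dimension Threshold

*Proof of Corollary 1.5.* Repeating every point equally often increases $n$ without changing the gap.

For item 1, let the formula have $N$ clauses, and take the least $d$ with $d^{d/4}\ge N$. Theorem 1.2 applies with $\eta=1/2$ and runs in time $\mathrm{poly}(N)$. After padding to $n\ge N$, we have $d=O(\log n/\log\log n)$.

For item 2, if $d\le c\Lambda(n)$, then $(C_\varepsilon\kappa)^d\le(\log n)^{c\alpha+o(1)}$. So Theorem 1.1 runs in polynomial time when $c\alpha<1$.

For item 3, choose $\eta'>0$ small in terms of $\eta$, and take the least $d$ with $d^{\alpha(1-\eta')d}\ge N$. Theorem 1.2 applies with parameter $\eta'/2$, and $d^{\alpha(1-\eta')d}=N^{1+o(1)}$. An approximation in time $2^{d^{(\alpha-\eta)d}}\mathrm{poly}(n)$ would then decide the formula in time $2^{N^{1-\Omega(1)}}$.

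For the second statement, pad the instance until $\log n=\Theta(N^{1-\eta'})$. Then $\Lambda(n)=(\alpha(1-\eta')^2+o(1))d$, so $d\le(1/\alpha+\eta)\Lambda(n)$. A polynomial-time approximation would decide the formula in time $2^{O(N^{1-\eta'})}$.

The statements for $\ell_\infty$ follow in the same way from Theorem 1.3. □

## 9 Open Problems

Our reductions are randomized. Can they be made deterministic? The main obstacle is Claim 4.3, which must hold for all sets of good pairs at once.

In $\ell_\infty$, the hardness for general metrics appears as soon as the threshold is crossed. Does every family of norms behave similarly, with the best ratio just above the threshold equal to the best ratio in unrestricted dimension? We do not know this even for Euclidean $k$-means.

Finally, Bartlmae [Bar26] asks for the dimension thresholds of Euclidean Steiner tree and the traveling salesman problem. Does $\kappa(X)$ determine the thresholds of these problems too, including the leading constant, in every norm?
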